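\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[square]{natbib}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathcal{NN}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\boldsymbol{F}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
\textbf{\Large Input convex neural networks: sharp worst-case depth rates for polyconvex hyperelastic energies at unlimited width}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: Convex signed singular value neural networks are universal approximators of frame-indifferent, isotropic polyconvex energies. This paper determines how deep they have to be. Consider three-dimensional energies that are bounded by one on a fixed neighborhood of a compact range of deformations with non-empty interior. The worst-case energy error of networks with $k$ hidden layers is proven to be of exact order $k^{-2/3}$. The lower bound holds for arbitrary width, arbitrary admissible weights and arbitrary convex, non-decreasing scalar activations. The upper bound is attained with one neuron per layer. Unlimited width therefore improves the worst-case error by at most a constant factor. The same is proven, with the rate $k^{-2/9}$, for networks in the minors of the deformation gradient and polyconvex energies on which no invariance is imposed. The proof rests on a linear inequality satisfied by all networks of a given depth. In addition, a generic finite-valued energy is shown to require unbounded depth, whereas a smooth polyconvex energy with an added positive multiple of $|\F|^2$ is approximated arbitrarily well at some finite depth, which depends on the energy.

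\medskip
\noindent Keywords: input convex neural networks, hyperelasticity, polyconvexity, signed singular values, depth, approximation rates

\section{Introduction}

\subsection{Motivation for approximation guarantees in constitutive modeling}

Polyconvexity \citep{ball} is the standard route to well-posed models in finite elasticity. Input convex neural networks (ICNNs) \citep{amos} enforce it for all admissible values of the trainable weights \citep{klein,linden}. Such a construction may, however, exclude admissible materials, and no amount of data or training can then recover them. \citet{schneider} proved that this happens for several architectures based on invariants.

\citet{geuken} introduced Convex Signed Singular Value Neural Networks (CSSV-NNs), which do not have this defect. They approximate every frame-indifferent, isotropic polyconvex energy once the network is sufficiently large. Universal constructions have since been given for symmetric polyconvexity \citep{gammer} and, by means of trainable Procrustes invariants, for objective energies \citep{procrustes}.

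\subsection{Challenges of convexity constraints for shallow networks}

A network can be enlarged in width or in depth. For unconstrained networks, width alone gives universality. The universality proofs for ICNNs \citep{chen,huang} instead spend one layer on each affine piece of the approximation. Implementations are shallow; those of \citet{geuken} have one to three hidden layers.

Depth is known to matter for the exact representation of convex piecewise linear functions \citep{valerdi,gagneux,bakaev1}. In particular, \citet{bakaev1} construct, for every $k$, such a function of three variables that no ReLU ICNN with $k$ hidden layers represents. \citet{bakaev2} quantify how badly an $n$-dimensional simplex is approximated at depths below $\log_2(n+1)$. These works use the indecomposability of polytopes \citep{shephard} and follow a rigid part of the target backwards through the network. That idea is also the starting point here.

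These results give no rate in the depth for a fixed number of inputs. Nor do they apply directly to hyperelasticity. A CSSV-NN has seven inputs but needs to be accurate only on a curved three-dimensional subset of $\R^7$, and it is free to use any convex extension.

\subsection{Open challenge of the depth required for a universal polyconvex approximation}

The question is how many layers a prescribed accuracy requires if width is free. Fix a compact range of deformations with non-empty interior, and consider the energies bounded by one on a fixed neighborhood of it. We prove that the worst-case error of ICNNs with $k$ hidden layers, convex non-decreasing scalar activations and arbitrary width lies between
\begin{equation*}
c\,k^{-2/d}\qquad\text{and}\qquad C\,k^{-2/d}.
\end{equation*}
Here $d=3$ for CSSV-NNs and frame-indifferent, isotropic polyconvex energies. For networks in the minors and polyconvex energies without prescribed invariances, $d=9$. The upper bound needs only one neuron per layer. Thus a guaranteed accuracy $\varepsilon$ in isotropic hyperelasticity costs a number of layers of order $\varepsilon^{-3/2}$, whatever the width. The main steps are:
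\begin{itemize}
\item An explicit Jensen identity that ties together the values of a polyconvex function at distant deformations (Lemma~\ref{lem:config})
\item A linear inequality valid for all networks with $k$ hidden layers (Theorem~\ref{thm:ineq})
\item The sharp worst-case rate (Theorem~\ref{thm:main}), which is the main result
\item Unbounded depth for generic energies, and finite depth for smooth energies with a neo-Hookean margin (Theorems~\ref{thm:generic} and~\ref{thm:smooth})
\end{itemize}

Section~2 recalls the parametrizations of polyconvex energies and fixes a common notation. Section~3 defines the networks and gives the narrow construction. The depth inequality is derived in Section~4 and turned into the sharp rate in Section~5. Section~6 treats individual energies, and Section~7 concludes.

\section{Parametrizing polyconvex energies}

\subsection{Approach 1: Minors of the deformation gradient}

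An energy $\Psi\colon\R^{3\times3}\to\R_\infty\coloneqq\R\cup\{\infty\}$ is polyconvex if $\Psi(\F)=G(\F,\cof\F,\det\F)$ for a convex, lower semicontinuous function $G$. \citet{klein} represent $G$ by an ICNN. Frame-indifference is not built into this parametrization.

\subsection{Approach 2: Invariants}

\citet{linden} use $|\F|^2$, $|\cof\F|^2$ and $\pm\det\F$ as inputs, with non-negative weights. The resulting energies are frame-indifferent, isotropic and polyconvex, but they are not dense in this class \citep{schneider}. We return to such networks in Remark~\ref{rem:other}.

\subsection{Approach 3: Signed singular values}

A frame-indifferent, isotropic energy is determined by the function $\nu\mapsto\Psi(\diag\nu)$ on $\R^3$. This function is invariant under the group $\Pi_3$ of the 24 maps that permute the coordinates and change an even number of signs. Conversely, every $\Pi_3$-invariant function defines such an energy. Set
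\begin{equation}\label{eq:m3}
m(\nu)=(\nu_1,\nu_2,\nu_3,\nu_1\nu_2,\nu_1\nu_3,\nu_2\nu_3,\nu_1\nu_2\nu_3).
\end{equation}

\begin{theorem}[\textbf{Singular value polyconvexity, \citep{wiedemann}}]\label{thm:wp}
A $\Pi_3$-invariant function $\R^3\to\R_\infty$ defines a polyconvex energy if and only if it equals $G\circ m$ for a convex, lower semicontinuous $G\colon\R^7\to\R_\infty$.
\end{theorem}

\subsection{Common notation}

Approaches 1 and 3 are treated together, with a variable $x\in\R^d$.
\begin{itemize}
\item For $d=3$, let $x=\nu$, let $m$ be given by \eqref{eq:m3}, and let $\Gamma=\Pi_3$.
\item For $d=9$, let $x=\F$, let $m(x)=(x,\cof x,\det x)$, and let $\Gamma$ be the trivial group.
\end{itemize}
From now on, an \emph{energy} is a $\Gamma$-invariant function $G\circ m$ with $G$ convex, lower semicontinuous and $\R_\infty$-valued. By Theorem~\ref{thm:wp}, the energies for $d=3$ are exactly the frame-indifferent, isotropic polyconvex ones. We write $\Pc$ for the cone of all functions $G\circ m$ with $G$ convex and finite, without any invariance.

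Let $\A$ be the span of $1$ and the components of $m$. Its elements are affine in each coordinate, and hence harmonic. The space $\A$ is invariant under $\Gamma$, translations and dilations. We denote by $\|p\|$ the Euclidean norm of the coefficients of a polynomial $p$.

A \emph{support} of $f$ at $c$ is a function $p\in\A$ with $p\le f$ on $\R^d$ and $p(c)=f(c)$. If $G$ is convex and $f=G\circ m$ is finite near $c$, then a support exists. Indeed, $m(c)$ is an interior point of the domain of $G$, since otherwise a separating hyperplane would give a non-constant $p\in\A$ with a local minimum at $c$. So $G$ has a subgradient at $m(c)$.

Fix $R>6$ with $\big(\frac{R+3}{R-3}\big)^d\le2$. Let $\mathcal If$ be the function that is affine in each coordinate and agrees with $f$ at the vertices of $[-R,R]^d$. Put $\Delta_f=\mathcal If-f$.

\begin{lemma}[\textbf{Size of a polyconvex function}]\label{lem:size}
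Let $f=G\circ m$ be finite on $[-R,R]^d$, with $G$ convex. Let $c,c'\in[-3,3]^d$, and let $p$ be a support of $f$ at $c$. Then
\begin{equation*}
0\le\Delta_f(c)\le2\Delta_f(c'),\qquad \|\mathcal If-p\|\le C\Delta_f(c),
\end{equation*}
where $C$ depends only on $d$ and $R$. If $f\in\Pc$, then also $\Delta_f(c)\le4\|f\|_{L^1([-R-1,R+1]^d)}$.
\end{lemma}

\begin{proof}
The function $f$ is convex in each coordinate. Hence $\Delta_f$ is concave in each coordinate and non-negative on $[-R,R]^d$. The values on $[-3,3]$ of a non-negative concave function on $[-R,R]$ differ at most by the factor $\frac{R+3}{R-3}$. Changing one coordinate at a time gives the first claim.

The function $\mathcal If-p$ is non-negative at the vertices. Its value $\Delta_f(c)$ at $c$ is a mean of the vertex values with weights at least $4^{-d}$. This bounds the vertex values, and therefore the coefficients.

Finally, by Jensen's inequality in each coordinate, the value of $f$ at a vertex $v$ is at most its mean over $v+[-1,1]^d$. So $\mathcal If\le\|f\|_{L^1}$ on the cube. Averaging the first claim over $c'\in[-3,3]^d$ gives the last one.
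\end{proof}

\section{Input convex networks of prescribed depth}

An ICNN with $k$ hidden layers is defined by $z_0=0$ and
\begin{equation}\label{eq:icnn}
z_{i+1}=\sigma_i\big(W_i^{(z)}z_i+W_i^{(x)}m(x)+b_i\big)\quad(0\le i<k),\qquad
\nn(m(x))=W_k^{(z)}z_k+W_k^{(x)}m(x)+b_k .
\end{equation}
The matrices $W_i^{(z)}$ have non-negative entries. The maps $\sigma_i$ act componentwise, and each neuron may have its own convex, non-decreasing activation $\R\to\R$. No bound is placed on the widths or on the weights. The network energy is
\begin{equation}\label{eq:nn}
\Psi^\nn(x)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\nn(m(\gamma x)).
\end{equation}
For $d=3$ this is the CSSV-NN of \citet{geuken}.

Write $h_+=\max\{h,0\}$, and define convex cones $\N_k\subset\Pc$ by
\begin{equation*}
\N_0=\A,\qquad \N_k=\Big\{h_0+\sum_{i=1}^n(h_i)_+\ :\ n\ge0,\ h_0,\dots,h_n\in\N_{k-1}\Big\}.
\end{equation*}
They are invariant under $\Gamma$, translations and dilations. Every element of $\N_k$ has the form \eqref{eq:icnn} with ReLU activations, because the output of a ReLU neuron passes unchanged through later ReLU layers.

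Conversely, a convex, non-decreasing activation is, on any compact interval, a uniform limit of functions $\beta_0+\sum_i w_i(\,\cdot-\beta_i)_+$ with $w_i\ge0$. By induction over the layers, every network energy \eqref{eq:nn} with $k$ hidden layers is a locally uniform limit of elements of $\N_k$. It thus suffices to prove lower bounds for $\N_k$.

The upper bound adapts the approximation of convex bodies by polytopes due to \citet{dudley} and \citet{bronshtein}.

\begin{lemma}[\textbf{Approximation with one neuron per layer}]\label{lem:upper}
Let $\Omega\subset\R^d$ be open, let $K\subset\Omega$ be compact, and let $\Psi$ be an energy with $|\Psi|\le1$ on $\Omega$. For every $k\ge1$ there are $p_0,\dots,p_k\in\A$ with
\begin{equation*}
0\le\Psi-\max_ip_i\le Ck^{-2/d}\quad\text{on }K,
\end{equation*}
where $C$ depends only on $K$ and $\Omega$. The maximum is a ReLU network \eqref{eq:icnn} with $k$ hidden layers of one neuron each.
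\end{lemma}

\begin{proof}
Choose a support $p_x$ of $\Psi$ at each $x\in K$. Lemma~\ref{lem:size}, rescaled to cubes of a fixed size in $\Omega$ centered at $x$, bounds $\|p_x\|$ in terms of $K$ and $\Omega$. Let $\kappa$ bound the Hessians of all $p_x$ on the convex hull of $K$, and put $\zeta(x)=\nabla p_x(x)+(\kappa+1)x$. By Taylor's formula,
\begin{align*}
[\Psi(x)-p_{x'}(x)]+[\Psi(x')-p_x(x')]
&\le\big(\nabla p_x(x)-\nabla p_{x'}(x')\big)\cdot(x-x')+\kappa|x-x'|^2\\
&=\big(\zeta(x)-\zeta(x')\big)\cdot(x-x')-|x-x'|^2\le\tfrac14|\zeta(x)-\zeta(x')|^2 .
\end{align*}
Both brackets are non-negative. Cover the bounded set $\zeta(K)$ by at most $k$ cubes of diameter $Ck^{-1/d}$, and select one point $\zeta(x')$ in each cube that meets it. The corresponding supports, repeated if necessary, satisfy the estimate.

As in \citep{chen,huang}, put $z_i=(z_{i-1}+p_{i-1}-p_i)_+$ for $1\le i\le k$. Then $z_k+p_k=\max_ip_i$.
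\end{proof}

\section{Depth inequality for polyconvex networks}

We construct many linear functionals $L_x$, each of which detects a small rigid pattern near a grid point $x$. They have two decisive properties. First, the strength of a pattern is limited by the overall size of the function. Averaging many subnetworks, each carrying a few very strong patterns, therefore cannot help. Second, one ReLU can act on only a bounded number of patterns. Both properties use the non-linear components of $m$. Jensen inequalities on finite sets were also used by \citet{schneider} to certify that invariant systems are not expressive.

Let $B\in\A$ be the quadratic form
\begin{equation*}
B(x)=x_1x_2+x_1x_3+x_2x_3\quad(d=3),\qquad B(x)=\tr\cof x\quad(d=9).
\end{equation*}
It is non-degenerate and satisfies $|B(x)|\le|x|^2$. Let $A$ be the linear involution
\begin{equation*}
Ax=(-x_1,x_2,x_3)\quad(d=3),\qquad Ax=Qx\quad(d=9),
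\end{equation*}
where $Q$ is the rotation by $\pi$ about $(1,1,1)$. The space $\A$ is invariant under $A$.

\subsection{A Jensen identity on a finite fiber}

\begin{lemma}[\textbf{Reference configuration}]\label{lem:config}
There are points $a_0,a_1,\dots,a_J\in\R^d$ with $a_1=0$ and $a_j,Aa_j\in[-2,2]^d$, and there is a map $q\colon\R^d\to\R^d$ with components in $\A$, such that:
\begin{enumerate}
\item[(i)] $q(a_j)=0$ and $Dq(a_j)$ is invertible for $0\le j\le J$, and $Dq(0)$ is the identity.
\item[(ii)] There are $w_1,\dots,w_J>0$ with $p(a_0)=\sum_{j=1}^Jw_jp(a_j)$ for all $p\in\A$.
\item[(iii)] Every $p\in\A$ that vanishes at $a_1,\dots,a_J$ is a linear combination of the components of $q$.
\item[(iv)] $B(a_j)>0>B(Aa_j)$ for $j\ne1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case $d=3$.} Take $a_0=(1,1,1)$ and $a_2=(2,2,2)$, and let $a_3,a_4,a_5$ be the permutations of $(2,\frac23,\frac23)$. Put
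\begin{equation*}
q_1(x)=x_1(1-x_2)(1-x_3)+\tfrac12(1-x_1)x_2x_3,
\end{equation*}
and define $q_2,q_3$ cyclically. Then $q$ vanishes at the six points and $Dq(0)$ is the identity. The Jacobian determinant is $-\frac18$ at $a_0$, $4$ at $a_2$ and $\frac49$ at $a_3,a_4,a_5$. This proves (i). Property (ii) reads
\begin{equation*}
32\,p(a_0)=4\,p(a_1)+p(a_2)+9\big(p(a_3)+p(a_4)+p(a_5)\big).
\end{equation*}
This is an instance of the Euler--Jacobi formula. By symmetry, it is verified by inserting $1$, $x_1$, $x_1x_2$ and $x_1x_2x_3$.

For (iii), subtract a combination of the $q_i$ to arrange $\nabla p(0)=0$. Then $p=x_1x_2x_3(\beta_0+\sum_i\beta_i/x_i)$. The coordinatewise reciprocals of $a_2,\dots,a_5$ are affinely independent, so $p=0$. For (iv), $B$ is positive on the positive octant. The form $B(Ax)=x_2x_3-x_1(x_2+x_3)$ takes only the values $-1$, $-4$, $-\frac{20}9$ and $-\frac49$ at the five points.

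\emph{The case $d=9$.} Write $x=I+\xi$. Let $P$ be the matrix of a cyclic permutation of order three, and let $(\kappa_0,\kappa_1,\kappa_2)=(-1,\epsilon,-\epsilon)$ with small $\epsilon>0$. Let $a_0$ correspond to $\xi=0$. Let $a_1,\dots,a_{12}$ correspond to
\begin{equation*}
\xi=\kappa_rEP^r,\qquad r\in\{0,1,2\},\quad E=\diag(\pm1,\pm1,\pm1),\ \det E=1,
\end{equation*}
with $a_1=0$ given by $r=0$ and $E=I$. Let $\mathcal K\xi$ arise from $\xi$ by multiplying the entries at the non-zero positions of $P^r$ by $\kappa_r$. Put $\tilde q=\mathcal K\xi-\cof\xi$. Since $EP^r$ is a rotation, $\cof(\kappa_rEP^r)=\kappa_r^2EP^r$. Hence $\tilde q$ vanishes at all thirteen points.

Its derivative at $\xi=0$ is $\mathcal K$, which is invertible. At $\xi=\kappa_0I$ the derivative is $H\mapsto\mathcal KH-\kappa_0((\tr H)I-H^T)$. On the diagonal entries this is the invertible map $H_{ii}\mapsto\kappa_0(2H_{ii}-\tr H)$. On each off-diagonal pair $(H_{ij},H_{ji})$ it has determinant $\kappa_1\kappa_2-\kappa_0^2$. The substitution $\xi=E\xi'P^r$ reduces the remaining points to this one and shifts the $\kappa$'s cyclically. As $\kappa_r^2\ne\kappa_{r+1}\kappa_{r+2}$ for all $r$ modulo $3$, property (i) holds for $q=D\tilde q(a_1)^{-1}\tilde q$.

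Give the points with $r=0,1,2$ weights proportional to $\epsilon^3,2,1$, respectively. The four matrices $E$ sum to zero, so the means of $\xi$ and $\cof\xi$ vanish. The mean of $\det\xi=\kappa_r^3$ vanishes as well. This is (ii).

For (iii), we may assume $p=\beta_0+\beta:\xi+\beta_1\det\xi$. Summing over $E$ gives $\beta_0+\beta_1\kappa_r^3=0$ for each $r$, so $\beta_0=\beta_1=0$. The matrices $EP^r$ span $\R^{3\times3}$, so $\beta=0$.

Finally, $Q$ has diagonal entries $-\frac13$, which gives $B(Qx)=-\frac13B(x)$ for diagonal $x$. We have $B(I)=3$ and $B(I-E)=4$ for $E\ne I$. The other eight points tend to $I$ as $\epsilon\to0$. This proves (iv).
\end{proof}

We use this configuration together with its image under $A$. Put
\begin{equation*}
q^+=q,\quad a_j^+=a_j,\qquad q^-=A\circ q\circ A,\quad a_j^-=Aa_j .
\end{equation*}
Both versions satisfy (i)--(iii). For each sign $\alpha=\pm$, the inverse function theorem gives diffeomorphisms $\varphi_j^\alpha$ from a neighborhood of $0$ onto neighborhoods of $a_j^\alpha$ with
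\begin{equation}\label{eq:sheets}
q^\alpha(\varphi_j^\alpha(v))=q^\alpha(v),\qquad\varphi_j^\alpha(0)=a_j^\alpha,\qquad\varphi_1^\alpha(v)=v .
\end{equation}
Let $\A_0=\{p\in\A:\nabla p(0)=0\}$. For any $z\in\R^d$, every $p\in\A$ can be written as
\begin{equation}\label{eq:split}
p=\theta\cdot(q^\alpha-z)+p^0,\qquad\theta\in\R^d,\quad p^0\in\A_0 .
\end{equation}
By (i) and (iii), the map $p\mapsto(p(a_j^\alpha))_{j=1}^J$ is injective on $\A_0$.

\subsection{A rigid local pattern}

For a sign vector $t\in\{-1,1\}^d$, call $\alpha(t)=t_1\cdots t_d$ its \emph{type}. Put
\begin{equation*}
u_t(y)=t\cdot y+\alpha(t)B(y),\qquad u=\max_tu_t .
\end{equation*}
Then $u_t(0)=0$ for all $t$, and $u(\pm e_1)=1$ for the first coordinate vector $e_1$.

\begin{lemma}[\textbf{Rigidity}]\label{lem:rigid}
There are a constant $C$ and a finite subset $Y$ of the closed unit ball, containing $0$ and $\pm e_1$, with the following property. Put $Y_t=\{y\in Y:u_t(y)=u(y)\}$. If functions $r_t\in\A$ satisfy $|r_t-r_s|\le\varepsilon$ on $Y_s\cap Y_t$ for all $s,t$, then there are $r\in\A$ and $\lambda\in\R$ with
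\begin{equation*}
\|r_t-r-\lambda u_t\|\le C\varepsilon\quad\text{for all }t .
\end{equation*}
\end{lemma}

\begin{proof}
Suppose first that, for all $s,t$, we have $r_t(y)=r_s(y)$ at every $y$ in the unit ball with $u_s(y)=u_t(y)=u(y)$.

Let $s,t$ differ only in the coordinate $i$. Then $u_t-u_s$ is a non-zero multiple of $\pi=y_i\pm B(y)$. Near $0$, the zero set of $\pi$ is a graph $y_i=O(|y|^2)$ over the other coordinates. At its point with $y_j=\epsilon t_j$ for $j\ne i$, the common value of $u_s$ and $u_t$ exceeds all other pieces by at least $2\epsilon-O(\epsilon^2)$. Hence $p=r_t-r_s$ vanishes on an open part of this graph.

Write $\pi=y_i\pi_1+\pi_0$ and $p=y_ip_1+p_0$, with coefficients independent of $y_i$. Then $p_0\pi_1-p_1\pi_0$ vanishes on an open set, so $p\pi_1=p_1\pi$ identically. The polynomial $\pi$ is irreducible because $B$ has rank at least three, and $\pi_1\ne0$ has degree at most one. Thus $p=\pi\ell$ with $\ell$ affine.

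The cubic part of $p$ is a multiple of $y_1y_2y_3$ for $d=3$, and of $\det y$ for $d=9$. It is also divisible by $B$. Since $B$ vanishes at $(2,2,-1)$, respectively $\diag(2,2,-1)$, the cubic part is zero and $\ell$ is constant. Therefore $r_t-r_s=\lambda_{st}(u_t-u_s)$ along each edge of the cube $\{-1,1\}^d$.

On a square face with free coordinates $i,j$, the differences of the four functions $u_t$ span $y_i$, $y_j$ and $B$. So, up to a factor, the only linear relation between the four consecutive differences is that their sum vanishes. The four numbers $\lambda_{st}$ on the face are therefore equal. Adjacent edges share a face, so all $\lambda_{st}$ coincide, and $r_t=r+\lambda u_t$.

The assumed conditions are linear equations on a finite-dimensional space. Finitely many of them, involving a finite set $Y$, already have the same solutions. Add $0$ and $\pm e_1$ to $Y$. The distance from the kernel of a linear map between finite-dimensional spaces is bounded by a constant times the norm of the image. This is the claim.
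\end{proof}

\subsection{The test functionals}

We use four parameters. The numbers $M$ and $H$ are chosen large, then $\rho$ is chosen small, and $0<\delta\le\rho$ is arbitrary. Up to and including Lemma~\ref{lem:target}, constants $C$ and the symbol $O(\cdot)$ are independent of all four. The grid is
\begin{equation*}
X=\{x\in H\delta\,\mathbb Z^d:|x|\le\rho\}.
\end{equation*}

Let $x\in X$, let $t$ be a sign vector, and put $\alpha=\alpha(t)$. Define
\begin{equation*}
\Lambda_j(f)=\frac1{|Y_t|}\sum_{y\in Y_t}f\big(\varphi_j^\alpha(x+\delta y)\big),\qquad1\le j\le J .
\end{equation*}
By \eqref{eq:sheets}, the vector $z=\Lambda_j(q^\alpha)$ does not depend on $j$. The \emph{center} $c_{x,t}$ is the unique point near $a_0^\alpha$ with $q^\alpha(c_{x,t})=z$. It lies in $[-3,3]^d$. Since $Dq^\alpha(0)$ is the identity, we have for all $x,x'\in X$
\begin{equation}\label{eq:center}
q^\alpha(c_{x',t})-q^\alpha(x)=x'-x+O(\rho|x'-x|+\delta).
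\end{equation}

On $\A_0$, the functionals $\Lambda_j$ are $O(\rho)$-close to the evaluations at $a_j^\alpha$, which span the dual space. Evaluation at $c_{x,t}$ is $O(\rho)$-close to evaluation at $a_0^\alpha$. By (ii), there are weights $w_j'=w_j+O(\rho)$, in particular $w_j'\ge w_j/2$, such that
\begin{equation*}
D_{x,t}(f)=\sum_{j=1}^Jw_j'\Lambda_j(f)-f(c_{x,t})
\end{equation*}
vanishes on $\A_0$. By \eqref{eq:split} it vanishes on all of $\A$. Fix one sign vector $t^*$ and set
\begin{align*}
L_x(f)&=f(x+\delta e_1)+f(x-\delta e_1)-2f(x)-M\sum_tD_{x,t}(f),\\
S_x(f)&=\Delta_f(c_{x,t^*}).
\end{align*}
Both are linear functionals that vanish on $\A$.

\begin{lemma}[\textbf{Properties of the tests}]\label{lem:tests}
If $M$ and $H$ are large enough and $\rho$ is small enough, the following holds with a constant $C_0$.
\begin{enumerate}
\item[(a)] If a function $f\ge0$ vanishes at $c_{x,t}$ for all $t$, then $L_x(f)\le0\le S_x(f)$.
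\item[(b)] If $f\in\Pc$, then $0\le S_x(f)\le2S_{x'}(f)$ for all $x,x'\in X$.
\item[(c)] If $f\in\Pc$, then $L_x(f)\le C_0\delta^2S_x(f)$.
\item[(d)] If $f\in\Pc$ and $f\ge0$, then at most $2^d$ points $x\in X$ satisfy both $L_x(f)>0$ and $\min_tf(c_{x,t})=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The points $x\pm\delta e_1$ occur in $\sum_tD_{x,t}$ with weights bounded below, and only the centers carry negative weights. This gives $L_x(f)\le0$ in (a) for large $M$. Moreover, $S_x(f)=\mathcal If(c_{x,t^*})\ge0$ in that case. Part (b) is contained in Lemma~\ref{lem:size}.

\emph{Consequences of $L_x(f)>0$.} Let $f\in\Pc$, and choose any supports $f_t$ of $f$ at the centers $c_{x,t}$. Put $D=\sum_tD_{x,t}(f)$. The number $D_{x,t}(f)=D_{x,t}(f-f_t)$ is a combination of non-negative values with weights bounded below. Hence $D\ge0$ and
\begin{equation}\label{eq:tight}
0\le(f-f_t)\big(\varphi_j^{\alpha(t)}(x+\delta y)\big)\le CD\qquad(y\in Y_t,\ 1\le j\le J).
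\end{equation}
Take $j=1$ and apply Lemma~\ref{lem:rigid} to $r_t(y)=f_t(x+\delta y)$. We obtain $r\in\A$ and $\lambda\in\R$ with
\begin{equation}\label{eq:pattern}
\|r_t-r-\lambda u_t\|\le CD\quad\text{for all }t .
\end{equation}
Every $y\in Y$ lies in some $Y_t$, so $f(x+\delta y)=r(y)+\lambda u(y)+O(D)$ on $Y$. Thus $L_x(f)\le2\lambda-MD/2$ for large $M$. If $L_x(f)>0$, it follows that
\begin{equation}\label{eq:lambda}
\lambda>0,\qquad L_x(f)\le2\lambda,\qquad D\le4\lambda/M .
\end{equation}

\emph{Proof of (c).} We may assume $L_x(f)>0$. Let $\alpha(t)=1$ and $\alpha(s)=-1$. Taking Hessians at $y=0$ in \eqref{eq:pattern} gives
\begin{equation*}
\delta^2\nabla^2(f_t-f_s)(x)=2\lambda\nabla^2B+O(\lambda/M).
\end{equation*}
So $\lambda\le C\delta^2\|f_t-f_s\|$ for large $M$. By Lemma~\ref{lem:size}, both supports lie within $CS_x(f)$ of $\mathcal If$. Together with \eqref{eq:lambda}, this proves (c).

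\emph{Proof of (d).} Suppose the claim fails. Then there are $x\ne x'$ and one sign vector $t$ such that $L_x(f)>0$, $L_{x'}(f)>0$ and $f(c_{x,t})=f(c_{x',t})=0$. Since $f\ge0$, we can choose $f_t=0$ in the argument above.

Let $s$ have the same type $\alpha$ as $t$. Since $0\in Y_s\cap Y_t$, estimate \eqref{eq:tight} shows that $|f_s|\le CD$ at the points $\varphi_j^\alpha(x)$, $1\le j\le J$. Decompose
\begin{equation*}
f_s=\theta\cdot\big(q^\alpha-q^\alpha(x)\big)+p^0,\qquad p^0\in\A_0 .
\end{equation*}
The first term vanishes at these points. Evaluation at them is injective on $\A_0$, uniformly for small $\rho$. Hence $\|p^0\|\le CD$.

Since $u_s-u_t=(s-t)\cdot y$, estimate \eqref{eq:pattern} gives $\delta\nabla f_s(x)=\lambda(s-t)+O(D)$. With \eqref{eq:lambda} we obtain
\begin{equation*}
\frac\delta\lambda\,\theta=s-t+O\Big(\rho+\frac1M\Big).
\end{equation*}
Now $f_s(c_{x',t})\le f(c_{x',t})=0$, and so $\theta\cdot(q^\alpha(c_{x',t})-q^\alpha(x))\le CD\le C\lambda$. Multiply by $\delta/\lambda$, and use \eqref{eq:center} and $\delta\le|x'-x|/H$. This yields
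\begin{equation*}
(s-t)\cdot(x'-x)\le C\Big(\rho+\frac1M+\frac1H\Big)|x'-x| .
\end{equation*}
Exchanging $x$ and $x'$ gives the same bound for the absolute value of the left side. The vectors $s-t$ with $\alpha(s)=\alpha(t)$ include all $-2(t_ie_i+t_je_j)$ with $i\ne j$, and these span $\R^d$. For small $\rho+1/M+1/H$ we conclude that $x'=x$, a contradiction.
\end{proof}

\subsection{Induction over the layers}

\begin{theorem}[\textbf{Depth inequality}]\label{thm:ineq}
Let the parameters be as in Lemma~\ref{lem:tests}. For every $k\ge1$ and every $f\in\N_k$,
\begin{equation}\label{eq:depth}
\sum_{x\in X}L_x(f)\le(1+2^{d+1})\,C_0\,\delta^2\Big(\frac k{|X|}\Big)^{1/4}\sum_{x\in X}S_x(f).
\end{equation}
\end{theorem}

\begin{proof}
For $E\subset X$ put $\Sigma_E(f)=|E|^{-1/4}\sum_{x\in E}S_x(f)$, with $\Sigma_\emptyset=0$. We first show that
\begin{equation}\label{eq:mono}
\Sigma_{E'}(f)\le\Sigma_E(f)\qquad\text{for }E'\subset E\text{ and }f\in\Pc .
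\end{equation}
Let $|E|=n\ge2$. By (b), removing one point multiplies $\sum_{x\in E}S_x(f)$ by at most $1-\frac1{2n}$. Since $(1-\frac1{2n})^4\le1-\frac1n$, the quantity $\Sigma$ does not increase. Removing the last point does not increase it either, so \eqref{eq:mono} follows.

We now prove by induction on $j=0,\dots,k$ that, for all $f\in\N_j$ and all $E\subset X$,
\begin{equation}\label{eq:ind}
\sum_{x\in E}L_x(f)\le C_0\delta^2k^{1/4}\Big(1+2^{d+1}\frac jk\Big)\Sigma_E(f).
\end{equation}
For $j=0$ both sides vanish. Let $j\ge1$. Both sides are linear in $f$, and the inequality holds on $\N_{j-1}$ by induction. So it suffices to consider $f=h_+$ with $h\in\N_{j-1}$. This is the step at which the width drops out.

If $|E|\le k$, then \eqref{eq:ind} follows from (c). Let $|E|>k$, and put
\begin{equation*}
E'=\{x\in E:h(c_{x,t})\ge0\text{ for all }t\}.
\end{equation*}
For $x\in E'$, part (a) applied to $f-h$ gives $L_x(f)\le L_x(h)$ and $S_x(h)\le S_x(f)$. The induction hypothesis for $h$ and $E'$, followed by \eqref{eq:mono}, yields
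\begin{equation*}
\sum_{x\in E'}L_x(f)\le C_0\delta^2k^{1/4}\Big(1+2^{d+1}\frac{j-1}k\Big)\Sigma_E(f).
\end{equation*}
For $x\in E\setminus E'$, the non-negative function $f$ vanishes at one of the centers $c_{x,t}$. By (d), at most $2^d$ of these points contribute a positive term. By (c) and (b), each such term is at most
\begin{equation*}
\frac{2C_0\delta^2}{|E|}\sum_{x\in E}S_x(f)=2C_0\delta^2|E|^{-3/4}\Sigma_E(f)\le2C_0\delta^2k^{-3/4}\Sigma_E(f).
\end{equation*}
Adding the two estimates gives \eqref{eq:ind}. The case $j=k$, $E=X$ is \eqref{eq:depth}.
\end{proof}

\section{Sharp approximation theorem for polyconvex energies}

It remains to find a bounded polyconvex function that carries the pattern at every grid point, and to make it $\Gamma$-invariant.

For $x\in X$ and a sign vector $t$ of type $\alpha$, let $p_{x,t}$ be the unique function of the form $\alpha B+\beta+\theta\cdot q^\alpha$ with
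\begin{equation*}
p_{x,t}(x)=2|x|^2,\qquad\nabla p_{x,t}(x)=4x+\delta t .
\end{equation*}
Since $Dq^\alpha(x)$ is close to the identity, $\|p_{x,t}-\alpha B\|=O(\rho)$. Define
\begin{equation}\label{eq:g}
g=\max_{x\in X,\ t}p_{x,t}\in\Pc .
\end{equation}
We write $f^\tau=f(\,\cdot+\tau)$ for translates.

\begin{lemma}[\textbf{The function $g$ passes every test}]\label{lem:target}
If $H$ is large enough and $\rho$ is small enough in terms of $M$, then $L_x(g^\tau)\ge\delta^2$ for all $x\in X$ and $|\tau|\le\rho\delta$.
\end{lemma}

\begin{proof}
For $v=x+\delta y$ with $|v|\le3\rho$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
p_{x,t}(v)=2|v|^2+\delta^2\big[u_t(y)-2|y|^2+O(\rho|y|^2)\big].
\end{equation}
The bracket is at least $-C$ for $|y|\le2$, and it is always at most $3|y|-\frac12|y|^2$.

Now fix $x$, and let $|y|\le2$. Every other grid point has distance at least $(H-2)\delta$ from $v$. For large $H$, the maximum in \eqref{eq:g} at $v$ is therefore attained by a piece belonging to $x$. Hence
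\begin{equation}\label{eq:glocal}
g(x+\delta y)=2|x|^2+4\delta\,x\cdot y+\delta^2\big(u(y)+O(\rho)\big)\qquad(|y|\le2).
\end{equation}

Let $\alpha=\alpha(t)$ and $j\ge2$. At $\varphi_j^\alpha(v)$, every piece of type $\alpha$ exceeds every piece of the other type, because their difference is $2\alpha B(a_j^\alpha)+O(\rho)>0$ by (iv). The difference of two pieces of type $\alpha$ is a function of $q^\alpha$. It thus has the same value at $\varphi_j^\alpha(v)$ as at $v$. Consequently, for all $1\le j\le J$,
\begin{equation}\label{eq:gsheet}
(g-p_{x,t})\big(\varphi_j^\alpha(v)\big)\le(g-p_{x,t})(v)=\delta^2\big(u(y)-u_t(y)+O(\rho)\big).
\end{equation}

For $y\in Y_t$ we can write $\varphi_j^\alpha(x+\delta y)+\tau=\varphi_j^\alpha(x+\delta y')$ with $|y'-y|\le C\rho$. Since $g\ge p_{x,t}$ everywhere, \eqref{eq:gsheet} implies
\begin{equation*}
D_{x,t}(g^\tau)=D_{x,t}\big((g-p_{x,t})^\tau\big)\le C\rho\delta^2 .
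\end{equation*}
By \eqref{eq:glocal}, the second difference in $L_x(g^\tau)$ equals $\delta^2(2+O(\rho))$. So $L_x(g^\tau)\ge\delta^2(2-CM\rho)\ge\delta^2$.
\end{proof}

We now fix $M$, $H$ and $\rho$, and allow constants to depend on them. Let $Z=[-R-2,R+2]^d$.

\begin{lemma}[\textbf{Lower bound on the reference cube}]\label{lem:lower}
There is $c>0$ such that, for every $k\ge1$, some $g_k\in\Pc$ satisfies
\begin{equation*}
\|f-g_k\|_{L^1(Z)}\ge c\,k^{-2/d}\qquad\text{for all }f\in\N_k .
\end{equation*}
On every compact set, the functions $g_k$ are bounded uniformly in $k$.
\end{lemma}

\begin{proof}
Let $g_k$ be the function \eqref{eq:g} for $\delta=c_1k^{-1/d}$, where $0<c_1\le\rho$ is chosen below. Its pieces have uniformly bounded coefficients, which gives the last claim. Moreover, $|X|\ge c_2\delta^{-d}$ with $c_2>0$ independent of $\delta$.

Let $f\in\N_k$ and $h=g_k-f$. We may assume $\|h\|_{L^1(Z)}\le1$. Then Lemma~\ref{lem:size} gives $S_x(f^\tau)\le C$ for $|\tau|\le\rho\delta$. Apply Theorem~\ref{thm:ineq} to $f^\tau\in\N_k$ and use Lemma~\ref{lem:target}. For $c_1$ small enough, independently of $k$,
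\begin{equation}\label{eq:gap}
\sum_{x\in X}L_x(h^\tau)\ge|X|\,\delta^2\Big(1-C\big(k/|X|\big)^{1/4}\Big)\ge\tfrac12|X|\,\delta^2 .
\end{equation}

Each $L_x$ is a combination, with bounded coefficients, of the values at boundedly many points $\varphi_j^\alpha(x+\delta y)$ and $c_{x,t}$. For fixed $(j,\alpha,y)$, or fixed $t$, the points belonging to different $x\in X$ are separated by a fixed multiple of $\delta$. This holds because $\varphi_j^\alpha$ is bi-Lipschitz, and by \eqref{eq:center}. The balls of radius $\rho\delta$ around all these points therefore have bounded overlap, and they lie in $Z$. Averaging \eqref{eq:gap} over $|\tau|\le\rho\delta$ gives
\begin{equation*}
\tfrac12|X|\,\delta^2\le C\delta^{-d}\|h\|_{L^1(Z)} .
\end{equation*}
Hence $\|h\|_{L^1(Z)}$ is at least a fixed multiple of $\delta^2=c_1^2k^{-2/d}$.
\end{proof}

For the rest of the paper, let $V\subset\Omega\subset\R^d$ be $\Gamma$-invariant sets, with $V$ compact and of non-empty interior, and with $\Omega$ open and bounded. For an energy $\Psi$ that is finite on $\Omega$, put
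\begin{equation*}
\mathcal E_k(\Psi)=\inf\big\{\|\Psi-\Psi^\nn\|_{L^1(V)}:\Psi^\nn\text{ as in \eqref{eq:icnn}--\eqref{eq:nn} with $k$ hidden layers}\big\}.
\end{equation*}
Finite-valued energies belong to $\Pc$. Indeed, no non-constant element of $\A$ is bounded below, so the convex hull of $m(\R^d)$ is the whole space.

\begin{lemma}[\textbf{Insertion into a given energy}]\label{lem:insert}
Let $\Psi$ be a finite-valued energy, let $K\subset\R^d$ be compact, and let $\varepsilon>0$. There is $c>0$ such that, for every $k\ge1$, some finite-valued energy $\Psi_k$ satisfies $|\Psi_k-\Psi|\le\varepsilon$ on $K$ and $\mathcal E_k(\Psi_k)\ge c\,k^{-2/d}$.
\end{lemma}

\begin{proof}
Choose an interior point $x^*$ of $V$ that is fixed by no $\gamma\in\Gamma$ other than the identity. Let $p$ be a support of $\Psi$ at $x^*$, and let $\ell(x)=1+x^*\cdot(x-x^*)$. With positive parameters $\varepsilon_1,r,\varepsilon_2$, define
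\begin{equation*}
\psi_k(x)=p(x)+\varepsilon_1\ell(x)+\varepsilon_2\,g_k\Big(\frac{x-x^*}r\Big),\qquad
\Psi_k=\max\Big\{\Psi,\ \max_{\gamma\in\Gamma}\psi_k\circ\gamma\Big\}.
\end{equation*}
This is a finite-valued energy.

We have $p\circ\gamma\le\Psi$ for all $\gamma$, and $\ell(\gamma x^*)<1=\ell(x^*)$ unless $\gamma$ is the identity. So at $x^*$ the function $p+\varepsilon_1\ell$ strictly exceeds $\Psi$ and all other functions $(p+\varepsilon_1\ell)\circ\gamma$.

Choose $\varepsilon_1$ with $\varepsilon_1|\ell\circ\gamma|\le\varepsilon/2$ on $K$ for all $\gamma$. Then choose $r$ so small that $x^*+rZ\subset V$ and that the strict inequalities hold on this cube. By the uniform bound on the $g_k$, one small $\varepsilon_2$ ensures for all $k$ that $|\Psi_k-\Psi|\le\varepsilon$ on $K$ and $\Psi_k=\psi_k$ on $x^*+rZ$.

If $f\in\N_k$, then $y\mapsto\varepsilon_2^{-1}(f-p-\varepsilon_1\ell)(x^*+ry)$ belongs to $\N_k$ as well. Lemma~\ref{lem:lower} gives
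\begin{equation}\label{eq:cube}
\|f-\Psi_k\|_{L^1(x^*+rZ)}\ge c\,\varepsilon_2r^dk^{-2/d}.
\end{equation}
This bound passes to locally uniform limits, and so to all network energies with $k$ hidden layers.
\end{proof}

\begin{theorem}[\textbf{Sharp depth rate}]\label{thm:main}
Let $d=3$ (CSSV-NNs and frame-indifferent, isotropic polyconvex energies) or $d=9$ (networks in the minors and polyconvex energies without prescribed invariances). There are constants $c,C>0$, depending only on $V$ and $\Omega$, such that the following holds for every $k\ge1$.
\begin{enumerate}
\item[(a)] For every energy $\Psi$ with $|\Psi|\le1$ on $\Omega$, some ReLU network with $k$ hidden layers of one neuron each satisfies
\begin{equation*}
\sup_V|\Psi-\Psi^\nn|\le C\,k^{-2/d}.
\end{equation*}
\item[(b)] There is an energy $\Psi_k$ with $|\Psi_k|\le1$ on $\Omega$ such that every network \eqref{eq:icnn}--\eqref{eq:nn} with $k$ hidden layers, of any width and with any convex, non-decreasing scalar activations, satisfies
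\begin{equation*}
\|\Psi_k-\Psi^\nn\|_{L^1(V)}\ge c\,k^{-2/d}.
\end{equation*}
\end{enumerate}
In particular, the worst-case error in $L^p(V)$, $1\le p\le\infty$, has the order $k^{-2/d}$ both at width one and at unlimited width.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:upper} with $K=V$. The average in \eqref{eq:nn} preserves the error bound, because $\Psi$ and $V$ are $\Gamma$-invariant. Part (b) is Lemma~\ref{lem:insert} with $\Psi=0$, $K=\overline\Omega$ and $\varepsilon=1$. The last statement follows from H\"older's inequality.
\end{proof}

\begin{remark}
Training on stresses does not avoid the obstruction. The network class is closed under adding constants. Thus \eqref{eq:cube} and Poincar\'e's inequality on the cube give $\|\nabla\Psi_k-\nabla\Psi^\nn\|_{L^1(V)}\ge c\,k^{-2/d}$. We do not claim that this exponent is sharp for stresses.
\end{remark}

\begin{remark}\label{rem:other}
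For $d=3$, the invariants $|\F|^2$ and $|\cof\F|^2$ and the Ogden terms $\sum_i|\nu_i|^a$ and $\sum_{i<j}|\nu_i\nu_j|^a$, $a\ge1$, are locally uniform limits of elements of $\N_1$. Supplying them as further inputs with non-negative weights amounts to at most one more layer. The lower bound of order $k^{-2/3}$ therefore persists for such hybrid networks.
\end{remark}

\section{Depth required by individual energies}

The energy in Theorem~\ref{thm:main}(b) depends on $k$. The next result shows that a typical fixed energy comes arbitrarily close to the worst-case rate along a sequence of depths.

\begin{theorem}[\textbf{Generic energies need unbounded depth}]\label{thm:generic}
Let $\eta_k>0$ tend to zero. Equip the set of finite-valued energies with the topology of locally uniform convergence. Then all $\Psi$ in a dense $G_\delta$ subset satisfy
\begin{equation*}
\mathcal E_k(\Psi)>\eta_k\,k^{-2/d}\quad\text{for infinitely many }k .
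\end{equation*}
None of these energies is a limit in $L^1(V)$ of network energies of bounded depth.
\end{theorem}

\begin{proof}
The finite-valued energies form a closed subset of $C(\R^d)$. Indeed, along a convergent sequence, the supports at a given point are bounded by Lemma~\ref{lem:size}. The limit thus has a support at every point, and it is the supremum of these supports. So Baire's theorem applies.

The set of all $\Psi$ with $\mathcal E_k(\Psi)>\eta_kk^{-2/d}$ for some $k\ge n$ is open. It is dense by Lemma~\ref{lem:insert}, because the constant $c$ there does not depend on $k$. Intersect these sets over $n$. The last claim follows since $\mathcal E_k$ is non-increasing in $k$.
\end{proof}

Smoothness together with a margin of convexity changes the picture. The margin used below is the neo-Hookean term $|\F|^2=|x|^2$. The proof uses the classical Fourier decomposition into ridge functions, as in \citep{barron}.

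\begin{theorem}[\textbf{Finite depth for smooth energies with a margin}]\label{thm:smooth}
Let $\Psi_0$ be an energy of class $C^{d+3}$ on $\Omega$, let $\mu>0$, and put $\Psi=\Psi_0+\mu|x|^2$. Then there is a finite $k$ such that $\Psi$ is a uniform limit on $V$ of ReLU network energies with $k$ hidden layers. No single $k$ serves for all such energies.
\end{theorem}

\begin{proof}
Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $V$. Let $h\in C^{d+3}(\R^d)$ be supported in $\operatorname{supp}\chi$. Its Fourier transform is bounded by $C\|h\|_{C^{d+3}}(1+|\xi|)^{-d-3}$. Fourier inversion in polar coordinates gives
\begin{equation*}
h(x)=\int h_\omega(\omega\cdot x)\,\mathrm d\omega,\qquad|h_\omega''|\le C\|h\|_{C^{d+3}},
\end{equation*}
where $\mathrm d\omega$ is the uniform probability measure on the unit sphere and the $h_\omega$ are real. Also $|x|^2=d\int(\omega\cdot x)^2\,\mathrm d\omega$. If $\|h\|_{C^{d+3}}$ is small in terms of $\mu$, then $\mu|x|^2+h$ is a mean of convex functions of $\omega\cdot x$. It is therefore a locally uniform limit of elements of $\N_1$.

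Choose a mollifier $\vartheta$ such that $\Psi_0*\vartheta$ is close to $\Psi_0$ in $C^{d+3}$ on $\operatorname{supp}\chi$. Apply Lemma~\ref{lem:upper} to a multiple of $\Psi_0$ on a slightly larger set. It provides $f_k\in\N_k$ with $f_k*\vartheta\to\Psi_0*\vartheta$ in $C^{d+3}$ on $\operatorname{supp}\chi$. Hence $h=\chi(\Psi_0-f_k*\vartheta)$ is small enough for some finite $k$. On $V$ we have
\begin{equation*}
\Psi=f_k*\vartheta+\big(\mu|x|^2+h\big).
\end{equation*}
The first term is a limit of positive combinations of translates of $f_k$, which lie in $\N_k$. So $\Psi$ is a uniform limit on $V$ of elements of $\N_k$. Averaging over $\Gamma$ preserves this.

For the last claim, mollify the energy $\Psi_k$ of Theorem~\ref{thm:main}(b) with a radial kernel and add $\mu|x|^2$. The result is of the stated form. If the kernel radius and $\mu$ are small, its error $\mathcal E_k$ is still positive.
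\end{proof}

\section{Conclusion}

The universality of polyconvex ICNNs with scalar convex activations comes from their depth. For uniformly bounded frame-indifferent, isotropic polyconvex energies, $k$ hidden layers give a worst-case error of exact order $k^{-2/3}$. Unlimited width improves on a single neuron per layer by at most a constant factor. For networks in the minors and energies without prescribed invariances, the order is $k^{-2/9}$.

The theorem also shows which design choice has to be dropped to obtain a shallow universal model. The maximum in Lemma~\ref{lem:upper} can be evaluated by a single max unit, or smoothly by a log-sum-exp unit \citep{calafiore}. Both preserve polyconvexity and are compatible with the average \eqref{eq:nn}. One such unit with $k+1$ inputs attains the worst-case rate that requires order $k$ layers in \eqref{eq:icnn}.

The constants in the lower bound were not optimized, and the result does not predict the error of a shallow network on a particular data set. The sharp rates for stresses, for incompressible materials and for frame-indifferent anisotropic energies are not determined here.

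\end{document}
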